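\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}

\title{Exact Semiglobal Input-Delay Tolerance with an Explicit Margin for
Distributed Nonconvex Optimization of Networked Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers consensus-constrained optimization in networked nonlinear
systems (NNSs) whose inputs are delayed. Xu, Liu, Ge, Wang and He formulated
input-delay tolerant semiglobal convergence (IDTSC) for this problem and obtained a
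practical version, with an error bound that does not vanish with the delay. We give
a tuning-free algorithm that achieves IDTSC exactly and at an exponential rate.
The input delays may be unknown, heterogeneous and arbitrarily fast-varying, the
graph may be directed, and communication delays may have any finite bound. Only the
sum of the costs must satisfy the Polyak--{\L}ojasiewicz condition. It suffices that,
at each node, the delay bound times a Lipschitz constant of the drift on a suitable
ball be less than one. No smooth memoryless feedback can raise this threshold, and
no causal controller can raise it to $1.77$. For polynomial drifts the margin has
the optimal order in the initial radius.
\end{abstract}

\section{Introduction}
Distributed optimization is well understood when the variables are iterates stored
in a processor. Integral action and gradient tracking give exact exponential
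convergence for strongly convex costs \cite{Kia,Pu}, and convexity can be replaced by
the Polyak--{\L}ojasiewicz (P-{\L}) condition on the total cost \cite{Yi}.
Asynchronous methods tolerate bounded communication delays on digraphs
\cite{Tian,ZhangYou}. In particular, Zhang and You \cite{ZhangYou} obtain a linear
rate under the P-{\L} condition, for step sizes that are small relative to the
network and the delays.

In control applications, the variables are states of physical plants, and gradients
may be available only at those states. Small-gain and time-scale separation designs
handle this situation when the inputs act without delay \cite{Liu,Carnevale}.

Input delays cause a different difficulty, since an unstable drift cannot be slowed
down by lowering a step size. For one nonlinear plant, Wang and Lin \cite{WangLin}
established semiglobal tolerance of small input delays. Results that handle long
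unknown delays by a low gain concern loops with no fast instability. Zhou and Zhang
\cite{Zhou} stabilize linear plants with zero eigenvalues, asymptotically but not
exponentially. Jbara, Fridman and Yang \cite{Jbara} optimize a static quadratic map
when a delay bound is known. Jeong, Lee and Shim \cite{Jeong} treat communication
delays between sufficiently slow agents.

The closest work is that of Xu, Liu, Ge, Wang and He \cite{Xu}, who combine nonlinear
nodes, input delay and a consensus constraint. They define input-delay tolerant
semiglobal convergence (IDTSC) and propose a memoryless, sign-based algorithm called
SIDT. Their Theorems 1 and 2 concern one constant delay, an undirected graph and a
coupling gain of at least $2n$. Both conclude ultimate boundedness, and the ultimate
bound contains a positive term independent of the delay. Exact IDTSC is therefore
not obtained. Time-varying delays, adaptive gains and the loss of delay tolerance
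with network size are listed there as future work.

This paper addresses these questions for the same class of networked nonlinear
systems (NNSs), using a different algorithm. Its contributions are the following.
\begin{enumerate}
\item Practical convergence is replaced by exact exponential convergence with
Lyapunov stability (Theorem~\ref{T1}). Measurable input delays, unbalanced digraphs
and communication delays are allowed. Unlike \cite{Xu,ZhangYou}, the algorithm needs
no gain condition involving the network, the costs or the delays.
\item The delay condition is explicit and nodewise. For globally Lipschitz drifts it
reads $D_i\Lambda_i<1$, whatever the network and the costs (Corollary~\ref{C1}).
Theorem~\ref{T3} shows that it is optimal within a factor $1.77$ among all causal
controllers, and that the semiglobal margin has the optimal order.
\item If the total cost is merely radially unbounded, the nodes still reach exact
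consensus and approach the stationary set (Theorem~\ref{T2}).
\end{enumerate}
The main observation is that a delayed cancellation of the drift leaves a strictly
passive plant throughout the range $D_i\Lambda_i<1$ (Lemma~\ref{L3}). We know of no
earlier result giving exact nonconvex distributed optimization for open-loop unstable
nonlinear nodes under such delays.

Section 2 states the problem and the preliminary lemmas. Section 3 contains the
algorithm and the theorems. Section 4 evaluates the margins in two examples, and
Section 5 concludes.

\section{Problem Formulation and Preliminary}

\subsection{Notations and Definitions}
Norms are Euclidean, $a_+=\max\{a,0\}$, and $\mathbf 1_{\{\cdot\}}$ is an indicator.
Solutions are locally absolutely continuous for $t\ge0$, and differential relations
hold almost everywhere. We use the standard existence, uniqueness, continuation and
variation-of-constants results for retarded equations under Carath\'eodory
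conditions \cite[Chs.~2 and 6]{Hale}.

\begin{definition}[P-{\L} condition]
A differentiable function $F$ with minimum value $F^*$ satisfies the P-{\L}
condition with constant $\mu>0$ if $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$.
\end{definition}

\subsection{Communication graph}
Let $\mathcal G$ be a strongly connected digraph on $\mathcal V=\{1,\dots,n\}$,
$n\ge2$. Let $\mathcal N_i$ be the set of in-neighbors of $i$, and $o_j$ the
out-degree of $j$. Put $a_{ij}=1/|\mathcal N_i|$ and $b_{ij}=1/o_j$ for
$j\in\mathcal N_i$, and $a_{ij}=b_{ij}=0$ otherwise. Then $A=[a_{ij}]$ is row
stochastic and $B=[b_{ij}]$ is column stochastic. By the Perron--Frobenius theorem,
$B\pi=\pi$ for a positive vector $\pi$ with $\sum_i\pi_i=1$, and the range of $I-B$
consists of the vectors with zero sum. The matrix $\tilde B=[b_{ij}\pi_j/\pi_i]$ is
row stochastic.

At time $t$, node $i$ holds the message that $j$ sent at time
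$\tau_{ij}(t)\in[t-H,t]$. It keeps the most recent message, so $\tau_{ij}$ is
nondecreasing. The bound $H>0$ is arbitrary and unknown to the nodes.

\subsection{Problem Description}
The nodes have states and inputs in $\R^m$ and obey
\begin{equation}\label{sys}
\dot x_i(t)=f_i(x_i(t))+g_i(x_i(t))\,u_i(t-d_i(t)),\qquad i\in\mathcal V,
\end{equation}
where $d_i:[0,\infty)\to[0,D_i]$ is measurable and $0<D_i\le H$. The model of
\cite{Xu} has $d_i\equiv d$ and $\tau_{ij}(t)=t$. The task is to steer the states to
a solution of
\begin{equation}\label{prob}
\min\ \sum_{i=1}^n\phi_i(x_i)\quad\text{subject to}\quad x_i=x_j,\quad i,j\in\mathcal V.
\end{equation}
Write $F=\sum_i\phi_i:\R^m\to\R$, and suppose that $\mathcal X^*=\arg\min F$ is
nonempty.

\begin{assumption}\label{A1}
The maps $f_i:\R^m\to\R^m$ and $g_i:\R^m\to\R$ are locally Lipschitz, and
$0<\underline g_i\le|g_i|\le\bar g_i$.
\end{assumption}
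\begin{assumption}\label{A2}
Each $\nabla\phi_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{A3}
$F$ satisfies the P-{\L} condition with constant $\mu$.
\end{assumption}

Let $L_F\le nL$ be a Lipschitz constant of $\nabla F$, and put $\kappa=L_F/\mu$.
Fix $x^*\in\mathcal X^*$, and let $\mathcal B_R$ be the closed ball of radius $R$
about $x^*$. The drift is measured by
\[
h_i=\frac{f_i}{g_i},\qquad
\Lambda_i(R)=\bar g_i\sup_{x\ne x'\in\mathcal B_R}\frac{\|h_i(x)-h_i(x')\|}{\|x-x'\|},
\qquad 0<R\le\infty .
\]
For constant $g_i$, this is the Lipschitz constant of $f_i$ on $\mathcal B_R$.

\begin{definition}[Exact IDTSC]\label{D2}
A fixed algorithm achieves exact IDTSC if its closed loop has an equilibrium with
$x_1=\dots=x_n=x^*$ and, for every ball of initial histories about this equilibrium,
there are $\bar d_i>0$ such that the following hold whenever $D_i\le\bar d_i$.
\begin{enumerate}
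\item \emph{Semiglobal attractivity:} from every history in the ball the solution
exists for all $t\ge0$, and all $x_i(t)$ converge to one point of $\mathcal X^*$.
\item \emph{Local stability:} the equilibrium is Lyapunov stable.
\end{enumerate}
Adaptive parameters are not counted in the equilibrium, but must remain bounded.
\end{definition}
This is \cite[Definition~2]{Xu}, extended to allow controller states, time-varying
delays and several minimizers.

\subsection{Preliminary lemmas}
Fix $q\in(0,1)$. The \emph{data} are $\mathcal G,H,L,q,\underline g_i,\bar g_i$ and,
under Assumption~\ref{A3}, $\mu$. The letters $C,c$ denote positive constants that
depend only on the data and may change between occurrences. They never depend on
$f_i$, $D_i$, the delay signals or the initial conditions.

The first lemma is a continuous-time form of the agreement estimate of
\cite{TBA}. Write $\cK[\varphi](t)=\int_0^te^{-\lambda(t-s)}\varphi(s)\,ds$, with
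$\lambda$ as in the lemma.

\begin{lemma}\label{L1}
There are $\lambda,\underline\omega>0$, depending only on $\mathcal G$ and $H$, with
the following property. Let $[p_{ij}]\in\{A,\tilde B\}$ and
\[
\dot\zeta_i(t)=\sum_jp_{ij}\zeta_j(\tau_{ij}(t))-\zeta_i(t)+\iota_i(t),
\]
with locally bounded measurable inputs $\iota_i$. Let $S$ be the closed convex hull
of the values of all $\zeta_i$ on $[-H,0]$. There are measurable weights
$\omega_i(t)\in[\underline\omega,1]$, independent of the history and the inputs, and
a function $\bar\zeta$ with $\bar\zeta(0)\in S$ and
$\dot{\bar\zeta}=\sum_i\omega_i\iota_i$, such that
\[
\|\zeta_i(s)-\bar\zeta(t)\|\le C\Big(e^{-\lambda t}\operatorname{diam}S
+\cK\big[\max_j\|\iota_j\|\big](t)\Big),\qquad s\in[t-H,t].
\]
\end{lemma}
\begin{proof}
First let $\zeta_i$ be scalar and $\iota=0$. For $t'\ge t$,
\[
\zeta_i(t')=e^{t-t'}\zeta_i(t)+\int_t^{t'}e^{s-t'}\sum_jp_{ij}\zeta_j(\tau_{ij}(s))\,ds .
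\]
Picard iteration shows that nonnegative histories give nonnegative solutions.
Constants are solutions, so the minimum $\zeta_-(t)$ and maximum $\zeta_+(t)$ over
all nodes and over $[t-H,t]$ are nondecreasing and nonincreasing, respectively.

For a nonnegative solution, the formula gives $\zeta_i(t')\ge e^{t-t'}\zeta_i(t)$.
Restricting the integral to $[t+H,t+H+1]$ then gives
$\zeta_i(t+H+1)\ge\vartheta\zeta_j(t)$ for $j\in\mathcal N_i\cup\{i\}$, where
$\vartheta=e^{-H-2}\min\{p_{ij}:p_{ij}>0\}$. Put $T=n(H+1)$ and
$\underline\omega=\vartheta^n$. Applying these inequalities to $\zeta-\zeta_-(t)$
along paths from any node $j$ yields
\[
\zeta_-(t+T)\ge\zeta_-(t)+\underline\omega\,(\zeta_j(t)-\zeta_-(t)).
\]
The symmetric inequality holds for $\zeta_+$. Hence $\zeta_+-\zeta_-$ contracts by
the factor $1-\underline\omega$ in time $T$, and the nodes converge to a common
limit at a uniform rate $\lambda$.

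Let $\Theta_{ij}(\cdot,s)$ be the $i$th component of the solution that vanishes
before $s$ and equals the $j$th unit vector at $s$. By the above, its limit
$\omega_j(s)$ lies in $[\underline\omega,1]$, and
$|\Theta_{ij}(t',s)-\omega_j(s)|\le Ce^{-\lambda(t-s)}$ for $s\le t$ and
$t'\in[t-H,t]$. Variation of constants proves the scalar case. The vector case
follows by applying linear functionals.
\end{proof}

\begin{lemma}\label{L2}
Let $\theta_i=0$ on $[-H,0]$ and
$\dot\theta_i=\psi_i:=\pi_i-\theta_i+\sum_jb_{ij}\theta_j(\tau_{ij}(t))$.
Then $c\le\psi_i(t)\le1$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Put $\varphi_i(t)=\pi_i+\sum_jb_{ij}\theta_j(\tau_{ij}(t))$, so that
$\theta_i(t)=\int_0^te^{-s}\varphi_i(t-s)\,ds$. Since $\tau_{ij}$ is nondecreasing,
Picard iteration from zero shows that $\theta_i$ and $\varphi_i$ are nonnegative and
nondecreasing. For $t'\ge t$ we thus have
$\theta_i(t')\le e^{t-t'}\theta_i(t)+(1-e^{t-t'})\varphi_i(t')$, that is,
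\begin{equation}\label{psi}
\psi_i(t')\ge e^{t-t'}\big(\psi_i(t)+\varphi_i(t')-\varphi_i(t)\big).
\end{equation}
In particular $\psi_i(t)\ge e^{-t}\pi_i>0$. Column stochasticity gives
\[
\sum_i\psi_i(t)+\sum_{i,j}b_{ij}\big(\theta_j(t)-\theta_j(\tau_{ij}(t))\big)=1 .
\]
By \eqref{psi}, each difference lies in $[0,He^H\psi_j(t)]$. Therefore
$(1+He^H)^{-1}\le\sum_i\psi_i\le1$. Moreover,
\[
\varphi_i(t+H+1)-\varphi_i(t)\ge b_{ij}(\theta_j(t+1)-\theta_j(t))\ge b_{ij}e^{-1}\psi_j(t).
\]
Hence $\psi_i(t+H+1)\ge c\psi_j(t)$ for $j\in\mathcal N_i\cup\{i\}$. Strong
connectivity gives $\psi_i(t+n(H+1))\ge c\max_j\psi_j(t)\ge c$. On the initial
interval, use $\psi_i(t)\ge e^{-t}\pi_i$.
\end{proof}

The next lemma describes one node after a delayed cancellation of its drift. The
functional $W$ is the usual Krasovskii term for fast-varying delays \cite{Fridman}.
All bounds are uniform as $D\to0$, although the Lipschitz constant may then grow
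like $1/D$.

\begin{lemma}\label{L3}
Omit the node index. Let $h$ be globally Lipschitz with constant at most
$q/(\bar gD)$, let $v$ be measurable and locally bounded, and let
\begin{equation}\label{node}
\dot x(t)=g(x(t))\big[h(x(t))-h(x(t-d(t)))\big]-|g(x(t))|\,v(t),
\end{equation}
with a continuous history in $\mathcal B_r$. Put $w=\dot x$ for $t\ge0$, $w=0$ for
$t<0$, and
\[
J(t)=\frac1D\int_{t-D}^t\|w\|^2ds,\qquad
W(t)=\frac1D\int_{t-D}^t(s-t+D)\|w(s)\|^2ds\le DJ(t).
\]
For $0\le\epsilon\le(1-q)/(4H)$, put $q_\epsilon=qe^{\epsilon H}\le qe^{(1-q)/4}<1$
and $v_\epsilon(t)=\sup_{0\le s\le t}e^{\epsilon s}\|v(s)\|$. Then
\begin{align}
2\langle v,w\rangle+\frac q{\bar g}\dot W
&\le-\underline g\|v\|^2-\frac{q(1-q)}{\bar g}\big(\|w\|^2+J\big),&&t\ge D,\label{pass}\\
\int_s^te^{\epsilon s'}\|w(s')\|\,ds'
&\le\frac{2q_\epsilon r+\bar g\,(t-s)\,v_\epsilon(t)}{1-q_\epsilon},&&0\le s\le t,\label{len}\\
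W(t)&\le Ce^{-2\epsilon t}\big(r^2+v_\epsilon(t)^2\big),&&t\ge1.\label{Wb}
\end{align}
\end{lemma}
\begin{proof}
The Lipschitz bound gives
\begin{equation}\label{basic}
\big\|w+|g|v\big\|\le\frac{|g|}{\bar g}\,\frac qD
\Big(\int_{t-D}^t\|w\|\,ds+2r\mathbf 1_{\{t<D\}}\Big).
\end{equation}
For $t\ge D$ the right side is at most $q|g|\sqrt J/\bar g$. Square and divide by
$|g|$ to get
\[
2\langle v,w\rangle\le-\underline g\|v\|^2-(\|w\|^2-q^2J)/\bar g .
\]
Since $\dot W=\|w\|^2-J$, this implies \eqref{pass}.

Fix $t$ and let
$\varphi(s)=\big(e^{\epsilon s}\|w(s)\|-\bar gv_\epsilon(t)/(1-q_\epsilon)\big)_+$.
By \eqref{basic},
\[
\varphi(s)\le\frac{q_\epsilon}D\Big(\int_{s-D}^s\varphi+2r\mathbf 1_{\{s<D\}}\Big),
\qquad 0\le s\le t .
\]
Integration gives $(1-q_\epsilon)\int_0^t\varphi\le2q_\epsilon r$, which proves
\eqref{len}.

Finally, \eqref{basic} and convexity of the square give
$\|w\|^2\le qJ+C(\|v\|^2+r^2D^{-2}\mathbf 1_{\{t<D\}})$. With
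$a=(1-q)/D\ge4\epsilon$, it follows that
$\dot W\le-aW+C(\|v\|^2+r^2D^{-2}\mathbf 1_{\{t<D\}})$. As $W(0)=0$,
\[
W(t)\le Ca^{-1}e^{-2\epsilon t}v_\epsilon(t)^2+Cr^2ae^{-at}.
\]
Here $a^{-1}\le C$, and $ae^{-at}\le ae^{-a/2}e^{-at/2}\le e^{-2\epsilon t}$ for
$t\ge1$. This proves \eqref{Wb}.
\end{proof}

\section{Main Results}
We first describe the algorithm, then analyze it with and without the P-{\L}
condition, and finally bound what other algorithms can achieve.

\subsection{Algorithm design}
Node $i$ stores a reference $z_i\in\R^m$, a running sum $\rho_i\in\R^m$ and a scalar
level $k_i$. It broadcasts $(z_i,\rho_i/o_i,k_i)$ and runs
\begin{equation}\label{alg}
\begin{aligned}
u_i&=-h_i(x_i)-\operatorname{sign}(g_i)\,\gamma_i\,(x_i-z_i),\\
\dot\rho_i&=y_i:=\nabla\phi_i(x_i)-\rho_i+\sum_jb_{ij}\rho_j(\tau_{ij}(t)),\\
\dot z_i&=\sum_ja_{ij}z_j(\tau_{ij}(t))-z_i-\gamma_i^2y_i,\\
\dot k_i&=\sum_ja_{ij}k_j(\tau_{ij}(t))-k_i+\chi_i,
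\end{aligned}
\end{equation}
where
\[
\gamma_i=k_i^{-1/4},\qquad \chi_i=\min\{1,e^{t/k_i}\nu_i\},\qquad
\nu_i=\|x_i-z_i\|+\|y_i\|.
\]
The sign of $g_i$ is constant, so the feedback is locally Lipschitz. As in
\cite{Xu}, the functions $f_i$, $g_i$ and $\nabla\phi_i$ are evaluated only at the
physical state. On $[-H,0]$, the histories of $x_i,z_i,\rho_i$ are arbitrary
continuous functions, $k_i\equiv k_0$, and $u_i$ is given by \eqref{alg}. Any
$k_0\ge1$ is allowed, for instance $k_0=1$. Since $\chi_i\ge0$, we always have
$k_i\ge k_0$.

The drift cancellation is that of \cite{Xu}. The $(z,\rho)$ equations are a
continuous-time push--pull scheme \cite{Pu,ZhangYou} written with running sums
\cite{Hadjicostis,Tian}. Exponentially weighted adaptation goes back at least to
\cite{Ilchmann}. Here the level rises while the residual $\nu_i$ fails to decay
exponentially. This lowers both the gains and the decay rate that is demanded.

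Since $\sum_i\nabla\phi_i(x^*)=0$, we can fix $\rho^*$ with
$\rho_i^*-\sum_jb_{ij}\rho_j^*=\nabla\phi_i(x^*)$. Then $x_i=z_i=x^*$,
$\rho_i=\rho_i^*$ is an equilibrium. A history has \emph{size $(r,\hat r)$}, where
$0<r\le\hat r$, if for all $i$
\[
\|x_i-x^*\|\le r,\qquad\|z_i-x^*\|\le r,\qquad\|\rho_i-\rho_i^*\|\le\hat r
\qquad\text{on }[-H,0].
\]

\subsection{Exact IDTSC for strongly convex and P-{\L} optimization problems}

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold and let $q\in(0,1)$. There are $C_*,k_*\ge1$
and $\alpha\in(0,1]$, depending only on the data, with the following property. For
$k_0\ge1$ and $0<r\le\hat r$, put
\begin{equation}\label{R}
R=\begin{cases}
C_*(\hat r+\hat r^\alpha),&k_0<k_*,\\[2pt]
\big(1+\sqrt\kappa+\frac2{1-q}\big)r+C_*k_0^{-1/16}\hat r,&k_0\ge k_*,
\end{cases}
\end{equation}
and suppose that
\begin{equation}\label{margin}
D_i\,\Lambda_i(R)\le q,\qquad i\in\mathcal V .
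\end{equation}
Then every solution of \eqref{sys}, \eqref{alg} with a history of size $(r,\hat r)$
exists for all $t\ge0$, has bounded levels $k_i$, and satisfies
$x_i(t)\in\mathcal B_R$. Moreover, there is $x_\infty\in\mathcal X^*$ such that, for
all $i$ and $t\ge0$,
\begin{gather}
\|x_i(t)-x_\infty\|\le M\hat r^{\beta}e^{-\beta t},\label{conv}\\
\|x_i(t)-x^*\|+\|z_i(t)-x^*\|+\|\rho_i(t)-\rho_i^*\|\le M\hat r^{\beta}.\label{stab}
\end{gather}
The constants $M,\beta>0$ depend only on the data, $k_0$ and an upper bound for
$\hat r$. In particular, \eqref{alg} achieves exact IDTSC for every $k_0\ge1$, with
$\bar d_i=\min\{H,q/\Lambda_i(R)\}$.
\end{theorem}

\begin{proof}
In closed loop, node $i$ obeys \eqref{node} with
$v_i(t)=\big(\gamma_i(x_i-z_i)\big)(t-d_i(t))$. Replace $h_i$ by its composition with
the projection onto $\mathcal B_R$. By \eqref{margin}, Lemma~\ref{L3} then applies to
each node; denote its quantities by $w_i,J_i,W_i$. The modified system has linear
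growth, so its solutions are global. It suffices to prove the theorem for this
system, because a solution that stays in $\mathcal B_R$ is also the unique solution
of the original one.

There are five steps. Step 1 estimates the network errors. Steps 2 and 3 treat
bounded and large levels, respectively. Step 4 confines the states to $\mathcal B_R$,
and Step 5 bounds the level. Steps 1--3 do not use Assumption~\ref{A3}.

\medskip\noindent\textbf{Step 1 (Network estimates).}
Lemma~\ref{L1}, applied to $z$ and $k$, gives $\bar z$ and $\bar k$ with
\[
\dot{\bar z}=-\sum_i\omega_i\gamma_i^2y_i,\quad\bar z(0)\in\mathcal B_r,\qquad
\dot{\bar k}=\sum_i\omega_i\chi_i\in[0,n],\quad\bar k(0)=k_0 .
\]
Thus $\gamma=\bar k^{-1/4}\le1$ is nonincreasing. With $\psi_i$ from Lemma~\ref{L2},
define
\begin{gather*}
\tilde x_i=x_i-\bar z,\qquad G=\nabla F(\bar z),\qquad\Delta=F(\bar z)-F^*,\qquad
\nu=\sum_i\nu_i,\\
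X=\max_i\|\tilde x_i\|,\qquad p=\max_i\gamma_i^2\|y_i\|,\qquad
\delta=\max_i\|y_i-\psi_iG\|,\\
Y=\cK[X^2],\qquad Z=\hat r^2e^{-\lambda t}+\cK[p^2],\qquad
V_i=\|\tilde x_i\|^2+\frac{qW_i}{\bar g_i\gamma},\qquad V=\sum_iV_i .
\end{gather*}
Note that $\|\dot{\bar z}\|\le np$ and $p\le\nu$. Lemma~\ref{L1} and the
Cauchy--Schwarz inequality give, for $s\in[t-H,t]$,
\begin{equation}\label{zk}
\|z_i(s)-\bar z(t)\|\le C\big(re^{-\lambda t}+\cK[p](t)\big)\le C\sqrt{Z(t)},\qquad
|k_i(s)-\bar k(t)|\le C .
\end{equation}

Let $(\hat\rho,\hat y)$ solve the $\rho$-equation of \eqref{alg} with constant
vectors $\eta_i$ in place of $\nabla\phi_i(x_i)$, and put
$\iota=\max_j\|\nabla\phi_j(x_j)-\eta_j\|$. Apply Lemma~\ref{L1} with the matrix
$\tilde B$ to $\zeta_i=(\rho_i-\hat\rho_i)/\pi_i$. The right side of its equation is
$(y_i-\hat y_i)/\pi_i$, so
\begin{equation}\label{cmp}
\|y_i(t)-\hat y_i(t)\|\le C\Big(e^{-\lambda t}\max_j\max_{[-H,0]}\|\rho_j-\hat\rho_j\|
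+\iota(t)+\cK[\iota](t)\Big).
\end{equation}
Now fix $t$ and choose $\eta_i=\nabla\phi_i(\bar z(t))$. The vectors
$\eta_i-\pi_iG(t)$ have zero sum. Hence there is $\rho^\circ$ with
\[
\rho_i^\circ-\sum_jb_{ij}\rho_j^\circ=\eta_i-\pi_iG(t),\qquad
\|\rho^\circ-\rho^*\|\le C\|\bar z(t)-x^*\|\le C\Big(r+\int_0^tp\Big).
\]
Then $\hat\rho_i(s)=\rho_i^\circ+\theta_i(s)G(t)$ is such a solution, with
$\hat y_i(s)=\psi_i(s)G(t)$. Also $\iota(s)\le C(X(s)+\int_s^tp)$ for $s\le t$. Both
$e^{-\lambda t}\int_0^tp$ and $\lambda\int_0^te^{-\lambda(t-s)}(\int_s^tp)\,ds$ are at
most $\cK[p](t)$. Therefore \eqref{cmp} gives
$\delta\le C(\hat re^{-\lambda t}+X+\cK[X+p])$, and so
\begin{equation}\label{delta}
\delta^2\le C(X^2+Y+Z)\le C(V+Y+Z).
\end{equation}

\medskip\noindent\textbf{Step 2 (A bounded level forces exponential decay).}
Suppose that $\bar k\le K$ for $0\le t\le T$, where $T=\infty$ is allowed. We claim
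that there are $C_K,\epsilon_K>0$ and $\alpha_K\in(0,1]$, depending only on $K$ and
the data, such that, with $\varrho_K=C_K(\hat r+\hat r^{\alpha_K})$,
\begin{align}
\nu(t)+\int_t^T\big(\|\dot x_i\|+\|\dot z_i\|+\|\dot\rho_i\|+\|\dot{\bar z}\|\big)ds
&\le\varrho_Ke^{-\epsilon_Kt},&&0\le t\le T,\label{dec1}\\
\|G\|^2+V+Y+Z&\le\varrho_K^2e^{-2\epsilon_Kt},&&1\le t\le T.\label{dec2}
\end{align}
By \eqref{zk}, $k_i\le K':=K+C$. Put
$\epsilon=\epsilon_K=\min\{\lambda/4,(1-q)/(4H),1/(2K')\}$ and
\[
Q(t)=\hat r+\sup_{0\le s\le t}e^{\epsilon s}\nu(s),\qquad
I(t)=\int_0^te^{\epsilon s}\nu(s)\,ds .
\]
The definition of $v_i$, together with \eqref{zk} and $p\le\nu$, gives
\begin{equation}\label{vz}
\|v_i(s)\|+\|\dot z_i(s)\|\le CQ(t)e^{-\epsilon s},\qquad0\le s\le t .
\end{equation}
Let $0<\ell\le1$ and $(t-\ell)_+\le s\le t$. By \eqref{len} and \eqref{vz}, the
increments of $x_i$ and $z_i$ between $s$ and $t$ have norm at most
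$Ce^{-\epsilon t}(r+\ell Q(t))$. Those of $\rho_i$ and $\rho_j\circ\tau_{ij}$ have
norm at most
\[
\int_{(s-H)_+}^t\nu+2\hat r\mathbf 1_{\{s<H\}}\le Ce^{-\epsilon t}(I(t)+\hat r).
\]
Since $\nu$ is a Lipschitz function of these signals,
\[
e^{\epsilon t}\nu(t)\le Ce^{\epsilon s}\nu(s)+C\big(\hat r+I(t)+\ell Q(t)\big).
\]
If $t\ge\ell$, average over $s\in[t-\ell,t]$. Otherwise take $s=0$ and use
$\nu(0)\le C\hat r$. This gives $Q\le C(\hat r+I/\ell+\ell Q)$. Fixing $\ell$ small,
we obtain
\begin{equation}\label{volt}
\dot I\le Q\le C(\hat r+I),\qquad\text{and hence}\qquad\dot I(t)\le C\hat re^{Ct}.
\end{equation}

The set $\mathcal T=\{t\le T:\max_i\chi_i(t)=1\}$ has measure at most
$K/\underline\omega$, since $\dot{\bar k}\ge\underline\omega$ on it. Outside
$\mathcal T$ we have $\nu_i\le e^{-t/K'}$, so $\dot I\le ne^{-t/(2K')}$. Take a
geometric mean of this bound and the last bound in \eqref{volt}, with a small weight
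$\alpha_K$ on the latter. This gives $\dot I\le C\hat r^{\alpha_K}e^{-t/(4K')}$ outside
$\mathcal T$. Thus, for $t\le T$,
\[
\dot I\le C\mathbf 1_{\{t\in\mathcal T\}}(\hat r+I)+C\hat r^{\alpha_K}e^{-t/(4K')}.
\]
Gronwall's inequality and \eqref{volt} yield
$Q\le C(\hat r+K'\hat r^{\alpha_K})e^{CK/\underline\omega}$.

Now \eqref{dec1} follows from \eqref{vz} and from \eqref{len} summed over unit
intervals. For \eqref{dec2}, use $2\epsilon\le\lambda/2$ to bound in turn $Z$,
$X\le\nu+C\sqrt Z$, $Y$, $\delta$ and $\|G\|\le C(\nu+\delta)$. The last inequality
uses Lemma~\ref{L2}. The term $W_i/\gamma\le K^{1/4}W_i$ is bounded by \eqref{Wb}.
This proves the claim.

If $T=\infty$, then $x_i,z_i,\rho_i$ converge by \eqref{dec1}. Since $\nu$ and $Z$
tend to zero, all $x_i$ and $z_i$ have the same limit $x_\infty$. Letting
$t\to\infty$ in
\[
\sum_iy_i=\sum_i\nabla\phi_i(x_i)-\sum_{i,j}b_{ij}\big(\rho_j(t)-\rho_j(\tau_{ij}(t))\big)
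\]
gives $\nabla F(x_\infty)=0$.

\medskip\noindent\textbf{Step 3 (A Lyapunov functional for large levels).}
Let $t\ge H$ and $\bar k(t)\ge k_1$. The constant $k_1$ is chosen large, in terms of
the data, during this step. By \eqref{zk},
$|\gamma_i(s)/\gamma(t)-1|\le C\gamma^4$ for $s\in[t-H,t]$. Also
$\|x_i(t)-x_i(t-d_i(t))\|\le H\sqrt{J_i}$. Hence
\[
v_i=\gamma(\tilde x_i+e_i),\qquad
\|e_i\|^2\le C\big(\gamma^8\|\tilde x_i\|^2+J_i+Z\big).
\]
Use \eqref{pass}, $W_i\le HJ_i$ and $0\le\frac d{dt}\gamma^{-1}\le n\gamma^3$, followed
by Young's inequality:
\begin{align*}
\dot V_i&\le-\underline g_i\gamma\|\tilde x_i+e_i\|^2-\frac c\gamma(\|w_i\|^2+J_i)
+2\|e_i\|\|w_i\|+2np\|\tilde x_i\|+C\gamma^3J_i\\
&\le-\frac{\underline g_i}4\gamma\|\tilde x_i\|^2-\frac c\gamma J_i
+C\gamma\|e_i\|^2+\frac{Cp^2}\gamma+C\gamma^3J_i .
\end{align*}
For large $k_1$, the first two terms absorb the positive multiples of
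$\|\tilde x_i\|^2$ and $J_i$. Since $\gamma V_i\le\gamma\|\tilde x_i\|^2+CJ_i$,
\begin{equation}\label{dV}
\dot V_i\le-c\gamma V_i+C\big(p^2/\gamma+\gamma Z\big).
\end{equation}
Next, Lemma~\ref{L2} gives
\begin{equation}\label{flow}
\dot{\bar z}=-\varpi G+\xi,\quad
\varpi=\sum_i\omega_i\gamma_i^2\psi_i\ge c\gamma^2,\quad
\|\xi\|\le C\gamma^2\delta,\quad p\le C\gamma^2(\|G\|+\delta).
\end{equation}
Thus $\dot\Delta\le-c\gamma^2\|G\|^2+C\gamma^2\delta^2$. Moreover,
$\dot Y\le-\lambda Y+V$ and $\dot Z=-\lambda Z+p^2$. Define
\[
U=\Delta+V+\gamma^{3/2}Y+Z .
\]
Adding the estimates, and using \eqref{delta} and $\dot\gamma\le0$, we find
\[
\dot U\le-(c\gamma^2-C\gamma^3)\|G\|^2-(c\gamma-C\gamma^{3/2})V
-(\lambda\gamma^{3/2}-C\gamma^2)Y-(\lambda-C\gamma)Z .
\]
After increasing $k_1$ once more,
\begin{equation}\label{dU}
\dot U\le-c\,\mathcal D,\qquad\mathcal D=\gamma^2\|G\|^2+\gamma V+\gamma^{3/2}Y+Z .
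\end{equation}

\medskip\noindent\textbf{Step 4 (The states remain in $\mathcal B_R$).}
Let $t_0\ge H+1$ satisfy $\bar k(t_0)\ge k_1$. Write $\gamma_0=\gamma(t_0)$,
$U_0=U(t_0)$ and $\Gamma(t)=\int_{t_0}^t\gamma^2$. Assumption~\ref{A3}, \eqref{delta}
and \eqref{dU} give $\dot U\le-c_1\gamma^2U-c_1\gamma^{3/2}\delta^2$ for $t\ge t_0$,
where $c_1>0$ depends only on the data. Consequently,
\begin{equation}\label{Udec}
U(t)\le U_0e^{-c_1\Gamma(t)},\qquad
\int_{t_0}^\infty e^{c_1\Gamma}\gamma^{3/2}\delta^2\le CU_0 .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\int_{t_0}^\infty\|\xi\|\le C\Big(\int_{t_0}^\infty e^{c_1\Gamma}\gamma^2\delta^2\Big)^{1/2}
\Big(\int_{t_0}^\infty e^{-c_1\Gamma}\gamma^2\Big)^{1/2}\le C\gamma_0^{1/4}\sqrt{U_0}.
\]
We now use the classical path-length argument for P-{\L} functions (see
\cite{Karimi}). Since $2\mu\Delta\le\|G\|^2\le2L_F\Delta$, the function $\sqrt\Delta$
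is locally Lipschitz, and
\[
\frac d{dt}\sqrt\Delta\le-\sqrt{\mu/2}\,\varpi\|G\|+\sqrt{L_F/2}\,\|\xi\| .
\]
This also holds almost everywhere on $\{\Delta=0\}$, where $G$ and the left side
vanish. With $\Delta\le\frac12L_F\|\bar z-x^*\|^2$, integration gives
\[
\int_{t_0}^\infty\|\dot{\bar z}\|\le\sqrt\kappa\,\|\bar z(t_0)-x^*\|
+C\gamma_0^{1/4}\sqrt{U_0}.
\]
Furthermore, $p^2/\gamma+\gamma Z\le C\gamma\mathcal D$, so \eqref{dV} and \eqref{dU}
give $V_i(t)\le V_i(t_0)+C\gamma_0U_0$. Therefore, for $t\ge t_0$,
\begin{equation}\label{over}
\|x_i(t)-x^*\|\le(1+\sqrt\kappa)\|\bar z(t_0)-x^*\|+\sqrt{V_i(t_0)}
+C\gamma_0^{1/4}\sqrt{U_0}.
\end{equation}

\emph{Case 1: $k_0\ge k_*$,} where $k_*\ge k_1$ is fixed below. Take
$t_0=H+k_0^{1/8}$ and
$N=\max_i\max_{[-H,t_0]}(\|x_i-x^*\|+\|z_i-x^*\|)$. On $[0,t_0]$, inequality
\eqref{cmp} with $\hat\rho=\rho^*$ gives $\|y_i\|\le C(\hat r+N)$. Thus
$p\le Ck_0^{-1/2}(\hat r+N)$, and also $\|v_i\|\le k_0^{-1/4}N$. Using \eqref{len}
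with $\epsilon=0$, we obtain on $[0,t_0]$
\begin{equation}\label{early}
\|x_i-x^*\|\le\frac{1+q}{1-q}\,r+Ck_0^{-1/8}N,\qquad
\|\bar z-x^*\|\le r+Ck_0^{-1/8}(\hat r+N).
\end{equation}
With \eqref{zk}, this gives $N\le C\hat r+Ck_0^{-1/8}N$. Fix $k_*$ so that the last
coefficient is at most $1/2$ for $k_0\ge k_*$. Then $N\le C\hat r$. Inequality
\eqref{Wb} with $\epsilon=(1-q)/(4H)$ gives $W_i(t_0)\le Ck_0^{-1/2}\hat r^2$, while
$k_0\le\bar k(t_0)\le k_0+nt_0\le Ck_0$. Hence
\[
\sqrt{V_i(t_0)}\le\frac{2r}{1-q}+Ck_0^{-1/8}\hat r,\qquad U_0\le C\hat r^2,\qquad
\gamma_0\le k_0^{-1/4}.
\]
By \eqref{over} and \eqref{early}, $x_i(t)\in\mathcal B_R$ for all $t$ if $C_*$ is
large enough.

\emph{Case 2: $k_0<k_*$.} Let $t_0$ be the first time $t\ge H+1$ with
$\bar k(t)\ge k_*$, and let $t_0=\infty$ if there is none. Up to time $t_0$ we have
$\bar k\le K:=k_*+n(H+1)$, a constant that depends only on the data. By
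\eqref{dec1}, $x_i$ and $\bar z$ stay within $r+\varrho_K$ of $x^*$ up to $t_0$. If
$t_0<\infty$, then \eqref{dec2} and Assumption~\ref{A3} give
$U_0\le C\varrho_K^2e^{-2\epsilon_Kt_0}$, and \eqref{over} applies afterwards. Thus
$x_i(t)\in\mathcal B_R$ for all $t$, with $\alpha=\alpha_K$ and $C_*$ large enough.

\medskip\noindent\textbf{Step 5 (The level is bounded).}
In this step, $M$ denotes constants depending on the data, $k_0$ and an upper bound
for $\hat r$. If $t_0=\infty$, the level is already bounded. Otherwise, in both
cases, $\bar k(t_0)\le M$ and $U_0\le Me^{-ct_0}$; in Case 1 this holds because
$t_0\le M$. Since $\Gamma(t)\ge(t-t_0)/\sqrt{\bar k(t)}$ and $\bar k\ge1$,
\eqref{Udec} gives
\[
U(t)\le M\exp\big(-4c_2t/\sqrt{\bar k(t)}\big),\qquad t\ge t_0,
\]
where $c_2>0$ depends only on the data. Also
$\nu\le C(X+\sqrt Z+\|G\|+\delta)\le C\bar k\sqrt U$. By \eqref{zk}, there is $k_2$,
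depending only on the data, such that $\bar k\ge k_2$ implies
$1/k_i\le c_2/\sqrt{\bar k}$. Whenever $t\ge t_0$ and $\bar k(t)\ge k_2$, we thus have
\[
\dot{\bar k}\le\sum_ie^{t/k_i}\nu_i\le M\bar k\exp\Big(-\frac{c_2t}{\sqrt{\bar k}}\Big)
\le M(k_0+nt)\exp\Big(-\frac{c_2t}{\sqrt{k_0+nt}}\Big).
\]
The last function is integrable on $[0,\infty)$, so $\sup_t\bar k\le M$.

Apply Step 2 with this bound as $K$ and with $T=\infty$. Inequality \eqref{dec1}
gives \eqref{conv} and \eqref{stab}, with $\beta=\min\{\alpha_K,\epsilon_K\}$. Finally,
$\nabla F(x_\infty)=0$ and Assumption~\ref{A3} give $x_\infty\in\mathcal X^*$.
\end{proof}

\begin{corollary}\label{C1}
Let Assumptions \ref{A1}--\ref{A3} hold and fix any $k_0\ge1$.
\begin{enumerate}
\item If $D_i\Lambda_i(\infty)<1$ for every $i$, the states converge exponentially to
a common minimizer from every initial history. If all $f_i=0$, this holds for all
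bounded input delays.
\item If $\Lambda_i(R)=O(R^\sigma)$ as $R\to\infty$, with $\sigma>0$, then $\bar d_i$
is at least a constant multiple of $\hat r^{-\sigma}$ for $\hat r\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The algorithm does not involve $q$. For the first assertion, choose $q\in(0,1)$ with
$q\ge\max_iD_i\Lambda_i(\infty)$. For the second, \eqref{R} gives $R=O(\hat r)$.
\end{proof}

\begin{remark}
Strongly convex local costs satisfy Assumption~\ref{A3}, so Theorem~\ref{T1} covers
the setting of \cite[Theorem~1]{Xu} on any connected graph. In
Corollary~\ref{C1}(1), the network has no effect on the margin. For superlinear
drifts it enters only through $R$, and its contribution to $R$ vanishes as
$k_0\to\infty$. How large $k_0$ must be for this does depend on the network. The rate
$\beta$ also depends on the network, may be small, and has not been optimized.
\end{remark}

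\subsection{General nonconvex optimization problems}
Theorem 2 of \cite{Xu} assumes that each local cost is radially unbounded and
satisfies a P-{\L} inequality. This does not imply Assumption~\ref{A3}. For example,
$\phi(x)=x^2+2\sin^2x$ satisfies the P-{\L} condition, but
$\phi(x+\pi/2)+\phi(x-\pi/2)$ has derivative $4x-4\sin2x$ and a local maximum at
$0$. The next result covers such costs.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $F$ be radially unbounded. For
every $q\in(0,1)$, $k_0\ge1$ and $\hat r>0$ there is $R<\infty$, depending only on
the data, $F$, $x^*$, $k_0$ and $\hat r$, with the following property. Under
\eqref{margin}, every solution with a history of size $(\hat r,\hat r)$ is global,
satisfies $x_i(t)\in\mathcal B_R$, and obeys
\[
x_i(t)-x_j(t)\to0,\qquad\nabla F(x_i(t))\to0 .
\]
In particular, if $x^*$ is the only stationary point of $F$, then $x_i(t)\to x^*$.
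\end{theorem}
\begin{proof}
Modify $h_i$ as before, so that Steps 1--3 of the preceding proof apply.

\textbf{Step 1 (Boundedness).} Let $t_0\le\infty$ be the first time $t\ge H+1$ with
$\bar k(t)\ge k_1$. Up to $t_0$, estimates \eqref{dec1} and \eqref{dec2} hold with
$K=\max\{k_0,k_1\}+n(H+1)$, and they bound $x_i$ and $\bar z$. If $t_0<\infty$, then
$\Delta\le\frac12L_F\|\bar z-x^*\|^2$ and \eqref{dU} give
$U(t)\le U(t_0)\le C(\hat r+\varrho_K)^2$ for $t\ge t_0$. This bounds $\tilde x_i$ and
confines $\bar z$ to a compact sublevel set of $F$. These bounds determine $R$.

\textbf{Step 2 (Convergence).} If $\bar k$ is bounded, Step 2 of the preceding proof
gives the result. Otherwise $t_0<\infty$ and $\gamma\to0$. Since $\bar k\le k_0+nt$,
both $\int\gamma$ and $\int\gamma^2$ diverge. The functions $G,X,Z$ are bounded, hence
so are $Y$ and $\delta$. By \eqref{flow}, $p=O(\gamma^2)$, so $Z\to0$. Then \eqref{dV}
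gives $\dot V\le-c\gamma V+o(\gamma)$, and therefore $x_i-\bar z\to0$. Finally,
\eqref{dU} gives $\int\gamma^2\|G\|^2<\infty$, while $\|\dot G\|=O(\gamma^2)$. In the
time variable $\Gamma$, the function $G$ is thus Lipschitz and square integrable on
$[0,\infty)$. Hence $G\to0$.
\end{proof}

\subsection{Limits of input-delay tolerance}
Part (a) below explains why \eqref{alg} has internal states. Parts (b)--(d) bound
the possible margins. Their arguments are elementary, and (b) is a classical
characteristic-root obstruction.

\begin{theorem}\label{T3}
Let $g_i\equiv1$ and $\tau_{ij}(t)=t$. In {\rm(b)--(d)}, let $x^*=0$; the controller
may be centralized and may know $x^*$.
\begin{enumerate}
\item[(a)] Suppose that $\mathcal N_i\cup\{i\}\ne\mathcal V$ for every $i$. No protocol
$u_i=\xi_i\big((x_j,\nabla\phi_j(x_j))_{j\in\mathcal N_i\cup\{i\}}\big)$, continuous or
not, achieves exact IDTSC for all costs $\phi_j(x)=\frac12\|x-c_j\|^2$.
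\item[(b)] Let $f_i(x)=\Lambda x$ with $\Lambda>0$, and let $d_i\equiv d>1/\Lambda$.
The origin is unstable under every $C^1$ feedback $u=\xi(x)$ with $\xi(0)=0$.
\item[(c)] Let $f_1(x)=\Lambda x$ and $\Lambda D_1>2\ln(1+\sqrt2)=1.762\ldots$ For every
deterministic causal controller, some arbitrarily small history and some admissible
delay make $x_1$ unbounded.
\item[(d)] Let $f_1(x)=\|x\|^\sigma x$ with $\sigma>0$, and let
$d_1\equiv d>1/(\sigma r^\sigma)$. For every causal controller that issues $u=0$ while
the loop is at rest, some history in $\mathcal B_r$ leads to finite escape.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Given $a\in\R^m$ and vectors $\eta_j$ with zero sum, take $c_j=a-\eta_j$. The
minimizer is $a$, so it must be an equilibrium. Thus
$f_i(a)+\xi_i((a,\eta_j)_{j\in\mathcal N_i\cup\{i\}})=0$. At least one $\eta_j$ is
absent from this identity, so it holds without the zero-sum restriction. Every
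consensus state is then an equilibrium for every choice of the $c_j$, which
contradicts attractivity.

(b) Let $\eta$ be an eigenvalue of the Jacobian of $\xi$ at $0$. The number
$s=\Lambda+w/d$ is a characteristic root whenever $we^w=\eta de^{-\Lambda d}$. The
principal branch of the Lambert function supplies a solution with
$\operatorname{Re}w\ge-1$ \cite[Sec.~4]{Corless}, so $\operatorname{Re}s>0$. An
equilibrium of a $C^1$ retarded equation with such a root is unstable
\cite[Ch.~VII]{Diekmann}.

(c) Omit the node index. Put $T=D/2$, $E=e^{\Lambda T}>1+\sqrt2$, and
\[
w_j=\Lambda x(jT)+u((j-1)T),\qquad w_j'=\Lambda x(jT)+u(jT).
\]
By causality, an arbitrarily small change of the history on $(-T,0]$ ensures
$w_0\ne0$. On $[jT,(j+1)T)$ the delay can hold the applied input at either
$u((j-1)T)$ or $u(jT)$. These choices give $w_{j+1}=(E-1)w_j+w_j'$ and $w_{j+1}=Ew_j'$,
respectively. Select the one of larger norm. The triangle inequality gives
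\[
\|w_{j+1}\|\ge\frac{E(E-1)}{E+1}\|w_j\|,
\]
and the factor exceeds $1$. The quantity $\Lambda\|x((j+1)T)-x(jT)\|$ equals
$(E-1)\|w_j\|$ or $(E-1)\|w_{j+1}\|/E$, so it tends to infinity.

(d) Keep the loop at rest until time $-\epsilon$, and move $x_1$ to norm $r$ at time
$0$. Its applied input vanishes on $[0,d-\epsilon]$. The unforced solution escapes
at time $1/(\sigma r^\sigma)$, which is less than $d-\epsilon$ for small $\epsilon$.
\end{proof}

\begin{remark}
The SIDT algorithm has the form in (a), and the five-node graph of \cite{Xu}
satisfies the hypothesis there. Part (a) concerns solutions in the sense of
Section 2.1. By (b) and Corollary~\ref{C1}, algorithm \eqref{alg} attains the largest
threshold that smooth memoryless feedback could have, even with a known optimizer
and no network. We do not claim that the constant in (c) is the best possible.
\end{remark}

\section{Numerical Examples}
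We evaluate the guarantees for the two sets of five costs used in \cite{Xu}, with
$m=1$ and $g_i=1$. The values are computed from the theorems, without simulation.
They hold on every strongly connected digraph with bounded communication delays.

\begin{example}[Convex costs and a quadratic drift]
Let $f_i(x)=x^2$ and $\phi_i(x)=x^2+ix+i$. Then $x^*=-3/2$, $\kappa=1$ and
$\Lambda_i(R)=3+2R$. For $q=1/2$, the radius \eqref{R} tends to $6r$ as
$k_0\to\infty$. Thus any bounds
\[
D_i<\frac1{6+24r}
\]
give exponential convergence to exactly $-3/2$ once $k_0$ is large enough. For
comparison, the input at rest is $-9/4$. For $r>3$, the argument of
Theorem~\ref{T3}(d) excludes all delays above $\frac13\ln\frac r{r-3}\sim1/r$.
\end{example}

\begin{example}[Nonconvex costs and a Lipschitz drift]
Let $f_i(x)=\ell_i\sin x$ with $\ell_i>0$, and let
$\phi_i(x)=(x-c_i)^2+2\sin^2(x-c_i)$ with $(c_i)=(1,2,1,2,1)$. Then
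\[
F'(x)=10x-14+6\sin(2x-2)+4\sin(2x-4)=10(x-1.4)+a\sin(2x-\varphi),
\]
where $a\approx5.66$ and $\varphi\approx2.70$. All zeros lie in $|x-1.4|<0.57$, where
$|2x-\varphi|<\pi/2$ and $F''>10$. So there is a single zero $x^*\approx1.373$. The
ratio $F'(x)/(x-x^*)$ extends to a positive continuous function that tends to $10$ at
infinity. It is therefore bounded away from zero, and Assumption~\ref{A3} follows
from $F-F^*\le\frac12L_F(x-x^*)^2$. With $k_0=1$, Corollary~\ref{C1} gives exponential
convergence from every history whenever $D_i<1/\ell_i$ for each $i$.
\end{example}

\section{Conclusion}
We have shown that IDTSC can be achieved exactly and exponentially by one
tuning-free algorithm, under fast-varying input delays, delayed directed
communication and a P-{\L} total cost. The delay condition is nodewise. It is optimal
within a factor $1.77$ for Lipschitz drifts and optimal in order for polynomial
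drifts. Without the P-{\L} condition, the algorithm still gives consensus and
stationarity for radially unbounded costs. Two questions are not settled here: the
best constant for dynamic controllers, and the treatment of persistent measurement
noise, under which the levels $k_i$ may grow without bound.

\begin{thebibliography}{99}
\bibitem{Xu} J.-Z. Xu, Z.-W. Liu, M.-F. Ge, Y.-W. Wang and D. He, Semiglobal
input-delay tolerance algorithm for distributed nonconvex optimization of networked
nonlinear systems, arXiv:2606.19871, 2026.
\bibitem{Kia} S. S. Kia, J. Cort\'es and S. Mart\'inez, Distributed convex optimization
via continuous-time coordination algorithms with discrete-time communication,
\emph{Automatica} 55, 2015.
\bibitem{Pu} S. Pu, W. Shi, J. Xu and A. Nedi\'c, Push--pull gradient methods for
distributed optimization in networks, \emph{IEEE Trans. Automat. Control} 66, 2021.
\bibitem{Yi} X. Yi, S. Zhang, T. Yang, T. Chai and K. H. Johansson, Linear convergence
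of first- and zeroth-order primal--dual algorithms for distributed nonconvex
optimization, arXiv:1912.12110.
\bibitem{Tian} Y. Tian, Y. Sun and G. Scutari, Achieving linear convergence in
distributed asynchronous multi-agent optimization, arXiv:1803.10359.
\bibitem{ZhangYou} J. Zhang and K. You, Fully asynchronous distributed optimization with
linear convergence in directed networks, arXiv:1901.08215.
\bibitem{Liu} T. Liu, Z. Qin, Y. Hong and Z.-P. Jiang, Distributed optimization of
nonlinear multiagent systems: a small-gain approach, \emph{IEEE Trans. Automat.
Control} 67, 2022.
\bibitem{Carnevale} G. Carnevale, N. Mimmo and G. Notarstefano, Nonconvex distributed
feedback optimization for aggregative cooperative robotics, arXiv:2302.01892.
\bibitem{WangLin} Y. Wang and W. Lin, Input delay tolerance of nonlinear systems under
smooth feedback: a semiglobal control framework, \emph{IEEE Trans. Automat. Control}
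67(1), 146--161, 2022.
\bibitem{Zhou} B. Zhou and K. Zhang, Stabilization of linear systems with multiple
unknown time-varying input delays by linear time-varying feedback, arXiv:2504.21493.
\bibitem{Jbara} A. Jbara, E. Fridman and X. Yang, Extremum seeking of static maps in the
presence of unknown large time-varying delays, arXiv:2604.04754.
\bibitem{Jeong} S. Jeong, J. G. Lee and H. Shim, Emergent behavior is robust to
communication delays at the cost of slower system evolution, arXiv:2608.09038.
\bibitem{Hale} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional
Differential Equations}, Springer, 1993.
\bibitem{TBA} J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, Distributed asynchronous
deterministic and stochastic gradient optimization algorithms, \emph{IEEE Trans.
Automat. Control} 31, 1986.
\bibitem{Fridman} E. Fridman, \emph{Introduction to Time-Delay Systems}, Birkh\"auser,
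2014.
\bibitem{Hadjicostis} C. N. Hadjicostis, N. H. Vaidya and A. D. Dom\'inguez-Garc\'ia,
Robust distributed average consensus via exchange of running sums, \emph{IEEE Trans.
Automat. Control} 61, 2016.
\bibitem{Ilchmann} A. Ilchmann and D. H. Owens, Adaptive stabilization with exponential
decay, \emph{Systems Control Lett.} 14, 1990.
\bibitem{Karimi} H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and
proximal-gradient methods under the Polyak--{\L}ojasiewicz condition,
\emph{Proc. ECML PKDD}, 2016.
\bibitem{Corless} R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey and
D. E. Knuth, On the Lambert $W$ function, \emph{Adv. Comput. Math.} 5, 1996.
\bibitem{Diekmann} O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel and H.-O. Walther,
\emph{Delay Equations: Functional-, Complex-, and Nonlinear Analysis}, Springer, 1995.
\end{thebibliography}

\end{document}
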